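# Uncapacitated Production-Transportation Problems with Concave Production Cost: A Strong Polynomiality Dichotomy for Odd-Minor-Closed Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the uncapacitated production-transportation problem with separable concave production cost, given by an evaluation oracle, and an unrestricted number of factories. Two factories are adjacent in the *competition graph* if they can supply a common warehouse. For every fixed fan (a path together with a vertex adjacent to all of it), we give a strongly polynomial algorithm for the networks whose competition graph does not contain that fan as an odd minor. On fans and their subgraphs, every algorithm needs $n^{\Omega(\log n)}$ evaluations. This decides strongly polynomial solvability, in the oracle model, for every class of competition graphs closed under odd minors.

**Key words:** Concave minimization, production-transportation problem, strongly polynomial algorithm, parametric programming, odd minor.

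## 1. Introduction

Consider a corporation whose factories enjoy economies of scale. Each factory may deliver only to the warehouses in its territory, and territories may overlap. The corporation wants to meet all demands at the least total cost of production and transportation. We describe the network by its *competition graph* $G$, in which two factories are adjacent if their territories share a warehouse. Throughout, $n$ is the total number of factories and warehouses.

The problem is NP-hard in general. Tuy *et al.* [16, 17] solved it in strongly polynomial time when the number of factories is fixed, even for nonseparable costs. Kuno and Utsunomiya [11] proposed to exploit the shape of the network instead. They treated one head factory and arbitrarily many branch factories with disjoint territories, so that $G$ is a star, and obtained pseudo-polynomial algorithms. This leaves a natural question: *which shapes admit a strongly polynomial algorithm when the number of factories is free?* By this we mean that the numbers of arithmetic operations and cost evaluations are polynomial in $n$.

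The *fan* $F_t$ consists of a path on $t$ vertices and a hub adjacent to all of them. It represents a head factory and a row of branches in which neighbouring territories overlap.

A graph $H$ is an *odd minor* of $G$ if $G$ contains disjoint properly 2-coloured trees, one for each vertex of $H$, such that the trees of adjacent vertices are joined by an edge whose ends have equal colours. Subgraphs are odd minors, and odd minors are minors. Hence every minor-closed class is closed under odd minors. So is the class of bipartite graphs.

For uncapacitated factories with separable concave costs given by an oracle, we will prove:

**(A)** For each fixed $t$, the problem is solvable in strongly polynomial time if $F_t$ is not an odd minor of $G$.

**(B)** On fans and their subgraphs, every algorithm needs $n^{\Omega(\log n)}$ evaluations.

Thus a class closed under odd minors admits a strongly polynomial algorithm if and only if it misses some fan. No complexity hypothesis is involved. Statement (A) covers the separable case of [17], the uncapacitated problem (P2) of [11], all bipartite competition graphs, and all those without long paths.

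The bipartite case is an easy application of submodular minimization. The difficulty lies in the nonbipartite blocks, where several prices vary at once. Monotonicity alone is then insufficient: monotone minimum cut problems with two parameters can have exponentially many solutions [2]. Bounded treewidth is also insufficient, by (B).

Ahmed *et al.* [1] classified concave flow problems with oracle costs on grids, and Del Pia and Khajavirad [5] studied the role of treewidth in box-constrained quadratic programs. Gollin and Wiederrecht [9] used odd minors to obtain algorithms for graphs whose blocks are bipartite or of small treewidth. Our proof of (A) relies on a structure theorem of Rambaud [14]. The recursion behind (B) adapts the parametric shortest path constructions of [4, 8, 12].

Section 2 bounds the complexity of a parametric subproblem in terms of that of its parts. Section 3 shows that boundedly many such steps suffice in a nonbipartite block when a fan is excluded. Sections 4 and 5 prove (A) and (B). Section 6 states the dichotomy and applies it to networks with a head factory.

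## 2. Decomposition into Parametric Subproblems

Let $V$ be the set of factories. Warehouse $j$ has demand $d_j>0$ and a nonempty set $S_j\subseteq V$ of suppliers. The problem is

$$
(\mathrm P)\quad\left|\begin{array}{ll}
\text{minimize}&\displaystyle\sum_j\sum_{i\in S_j}c_{ij}x_{ij}+\sum_{i\in V}f_i(z_i)\\
\text{subject to}&\displaystyle\sum_{i\in S_j}x_{ij}=d_j,\qquad z_i=\sum_{j:\,i\in S_j}x_{ij},\qquad x_{ij}\geqslant0,
\end{array}\right.\tag{2.1}
$$

where each $f_i$ is nondecreasing and concave. The feasible set is a product of simplices. Hence some optimal solution is an *assignment*, in which each warehouse uses one supplier.

For $Y\subseteq V$, let $\partial Y$ be the set of its neighbours outside $Y$, and let $\overline Y=Y\cup\partial Y$. Let $J(Y)$ be the set of warehouses with a supplier in $Y$. A *region* is a nonempty connected vertex set. Components of a vertex set are those of the induced subgraph.

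A *block* is a maximal 2-connected subgraph or a bridge. A path between two vertices of a connected union of blocks stays in that union. We also need a standard fact (cf. [9, Lemma 4.1]). A path with coloured ends *violates* a 2-colouring if the colours do not extend properly along it.

LEMMA 2.1. *In a 2-connected graph, let $O$ be an odd cycle and $D$ a properly 2-coloured subgraph with at least two vertices. Then there is a violating path with distinct ends in $D$ and no edge or inner vertex in $D$. It lies in the union of $O$ and at most two paths which start on $O$ and stop at their first vertex in $D$.*

*Proof.* If $O$ has at least two vertices in $D$, cut it at these vertices. One of the arcs is violating. Otherwise there are two disjoint paths from $O$ to $D$, one of them being the common vertex if there is one. The two arcs of $O$ between them have different parities, so one arc completes them to a violating path. □

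In particular, in a nonbipartite block any two vertices are joined by paths of both parities, and every vertex lies on an odd cycle.

### 2.1. Prices and Value Functions

Under assignments, factory $i$ has finitely many possible outputs. On these we can write

$$f_i(z)=\min\{g_i(p)+pz\mid p\in\Pi_i\}\tag{2.2}$$

for a finite set $\Pi_i$ of *prices*. This set may be exponentially large and is used only in the analysis. For a price vector $p$, let $\varphi_j(p)=d_j\min_{i\in S_j}(c_{ij}+p_i)$. Warehouse $j$ *chooses* the minimizing supplier of smallest index.

Consider the subproblem of supplying $J(Y)$ when the factories in $\partial Y$ charge unit prices $q$. By (2.2) its optimal value is

$$h_Y(q)=\min\Big\{\sum_{i\in Y}g_i(p_i)+\sum_{j\in J(Y)}\varphi_j(p)\ \Big|\ p_i\in\Pi_i\ (i\in Y),\ p_{\partial Y}=q\Big\}.\tag{2.3}$$

This is a minimum of finitely many affine functions. Its *pieces* are those which agree with it on an open set. Let $\nu(Y)$ be their number. Counting the cells of the hyperplanes on which two pieces agree gives:

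(2.4) *A sum of at most $n$ such functions of $K$ variables, each with at most $L$ pieces, has at most $(nL)^{2K}$ pieces.*

### 2.2. Propagation of Price Changes

The next three lemmas are exchange arguments in the tradition of [10, 15]. Let $I,C\subseteq V$ be disjoint, and let $J'$ be a set of warehouses with all suppliers in $I\cup C$. Let $\theta$ be a minimum of finitely many affine functions, and put

$$\Psi(p)=\sum_{i\in I}g_i(p_i)+\sum_{j\in J'}\varphi_j(p)+\theta(p).$$

Denote by $p(q)$ the lexicographically least minimizer subject to $p_C=q$ and $p_i\in\Pi_i$, $i\in I$. Fix $p=p(q)$ and $p'=p(q')$, and let $\delta=p'-p$.

A warehouse $j\in J'$ is *active* if its choices at $p$ and $p'$ differ and, in case $S_j=\{u,v\}$, also $\delta_u\delta_v<0$. A path is *active* if each of its edges joins two suppliers of an active warehouse.

LEMMA 2.2. *Suppose one piece of $\theta$ attains the minimum at both $p$ and $p'$. Then every $i\in I$ with $\delta_i\ne0$ is joined by an active path to some $s\in C$ with $\delta_s\neq0$.*

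*Proof.* Let $U$ be the set reached from $i$ by active paths, and suppose $\delta=0$ on $U\cap C$. Exchange the $U$-coordinates of $p$ and $p'$. This gives feasible vectors $\tilde p$ and $\tilde p'$ for $q$ and $q'$.

No term of $\Psi(p)+\Psi(p')$ increases under the exchange. The terms of the $g_i$ and of active warehouses are unchanged. For $\theta$, and for a warehouse with unchanged choice, one affine majorant is tight at both $p$ and $p'$. Any other warehouse has two suppliers with $\delta_u\delta_v\geqslant0$, and we use the supermodularity of the minimum of two numbers.

Hence $\tilde p$ and $\tilde p'$ are minimizers. At the first coordinate of $U$ where $\delta\neq0$, one of them is lexicographically smaller than its original, a contradiction. □

Let $D\subseteq I$ with $J(D)\subseteq J'$, and let $\Lambda$ be a connected bipartite union of blocks of $G[\overline D]$. A *warehouse of $\Lambda$* is a member of $J(D)$ with two suppliers in $\Lambda$. It has no third supplier, because a triangle lies in a single block. Let $\rho_\Lambda(p)$ be the number of these warehouses which choose the first colour class of $\Lambda$. It takes at most $n$ values.

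LEMMA 2.3. *Suppose the vertices of $\Lambda$ with $\delta\neq0$ are joined to one another by active paths using only warehouses in $J(D)$. If $\rho_\Lambda(p)=\rho_\Lambda(p')$, then no warehouse of $\Lambda$ changes its choice.*

*Proof.* These paths stay in $\Lambda$, so the sign of $\delta$ alternates along them. Thus $\delta\geqslant0$ on one colour class and $\delta\leqslant0$ on the other. All changes of choice therefore go in the same direction, and equal counts leave room for none. □

Call $D$ *monotone at* $s\in\partial D$ if no odd cycle of $G[\overline D]$ passes through $s$. The union $\Lambda(D,s)$ of the blocks of $G[\overline D]$ containing $s$ is then bipartite.

LEMMA 2.4. *If $D$ is monotone at $s$, then $h_D$ has at most $n$ pieces as a function of $q_s$, the other coordinates being fixed.*

*Proof.* Take $I=D$, $C=\partial D$, $J'=J(D)$ and $\theta=0$. By Lemmas 2.2 and 2.3, the count $\rho_{\Lambda(D,s)}$ determines the total demand choosing $s$. That demand is the slope of $h_D$ wherever the slope exists. □

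### 2.3. The Decomposition Step

A region $Y$ is a *link* if $|\partial Y|\leqslant1$, or if $\partial Y=\{u,v\}$ and all $u$–$v$ paths in $G[\overline Y]$ have the same parity. In the second case these paths form a connected bipartite union of blocks. Moreover $Y$ is monotone at $u$ and at $v$, since neither is a cut vertex of $G[\overline Y]$.

For $Z\subseteq Y$, a union $M$ of components of $Y\setminus Z$ is *quiet* if $\partial M\cap\partial Y$ is empty or consists of one vertex at which $M$ is monotone.

The next lemma assumes no bound on the number of pieces of the links or of $M$. Its labelling argument resembles the pigeonhole proof of the Erdős–Szekeres theorem.

LEMMA 2.5. *Let $Y$ be a region, $\emptyset\neq Z\subseteq Y$ and $|Z|+|\partial Y|\leqslant K$. Let $M$ be quiet, and suppose every other component $Q$ of $Y\setminus Z$ is a link or has $\nu(Q)\leqslant L$. Then $\nu(Y)\leqslant(nL)^{c}$, where $c$ depends only on $K$.*

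*Proof.* In this proof, links are components outside $M$. Let $I$ be the union of $Z$, $M$ and the links, and put $C=\partial Y$ and $J'=J(I\setminus Z)$. Let $\theta$ be the sum of $h_Q$ over the remaining components and of $\varphi_j$ over those $j\in J(Y)$ with $S_j\subseteq Z\cup C$. Then $h_Y(q)=\Psi(p(q))$, and $\theta$ has $(nL)^{O(1)}$ pieces by (2.4).

A *bundle* $D$ is the union of all links with the same two neighbours $u,v$ and the same parity. Let $\Lambda_D$ be the union of the $u$–$v$ paths in $G[\overline D]$. Label each $q$ with:

- a piece of $\theta$ attaining the minimum at $p(q)$;
- the counts $\rho_{\Lambda_D}(p(q))$ of the at most $K^2$ bundles;
- the count $\rho_{\Lambda(M,s)}(p(q))$, if $\partial M\cap C=\{s\}$.

There are $(nL)^{O(1)}$ labels. Let $q$ and $q'$ have the same label. We show that $\delta=0$ on $Z$.

First, no active path using only $J(D)$ joins the neighbours $u,v$ of a bundle $D$. Suppose one did. By Lemma 2.2, every vertex of $D$ with $\delta\ne0$ is joined to $u$ or $v$ by an active path using only $J(D)$. Lemma 2.3 then says that no warehouse of $\Lambda_D$ is active, a contradiction.

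Now let $x\in Z\cup M$ have $\delta_x\neq0$, and follow an active path from $x$ to its first vertex in $C$. By the preceding paragraph it visits no link. A warehouse meeting a link cannot have two suppliers outside that link, as these would be joined by paths of lengths one and two. Hence the path uses only $J(M)$ and ends at $s$. This holds for every such $x$, so Lemma 2.3 applies to $\Lambda(M,s)$. It contradicts the activity of the last edge of the path.

Thus $p_Z(q)$ takes $(nL)^{O(1)}$ values $\zeta$, and $h_Y$ is the minimum over these values of

$$\sum_{i\in Z}g_i(\zeta_i)+\theta(\zeta,q)+h_M(\zeta,q)+\sum_{\text{links }Q}h_Q(\zeta,q).$$

Since $Y$ is connected, every link has a neighbour in $Z$. Therefore $h_M$ and each $h_Q$ depend on at most one coordinate of $q$, and have at most $n$ pieces by Lemma 2.4. Now (2.4) completes the proof. □

We define the *depth* of a region recursively. A link has depth $0$. The depth of any other region $Y$ is the least value of $|Z|+r$, where $\emptyset\ne Z\subseteq Y$, $r\geqslant0$, and all components of $Y\setminus Z$ outside some quiet $M$ have depth at most $r$. The inequality $\operatorname{depth}Y\leqslant|Z|+r$ holds trivially for $Z=\emptyset$ as well.

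## 3. Structure of Networks without a Long Fan

In this section $G$ is 2-connected and nonbipartite, and $F_t$ is not an odd minor of $G$. We will show that regions with boundedly many neighbours have bounded depth.

### 3.1. Forbidden Configurations

A *chain* is a sequence of disjoint regions in which consecutive members are adjacent. Consecutive members may always be merged. A region $X$ disjoint from a tree $T$ *closes an odd cycle with* $T$ if some odd cycle consists of a path in $T$, a path in $G[X]$, and two edges between them.

LEMMA 3.1. *Let $\ell=12t+4$.*

*(a) There is no chain of length $t$, disjoint from a tree $T$, whose members all close odd cycles with $T$.*

*(b) There is no chain of length $\ell$ whose members are all adjacent to two regions $S,T$, disjoint from the chain and from each other.*

*Proof.* (a) In each member, extend the path to a spanning tree. Colour $T$ properly. Colour the other trees successively, so that consecutive ones are joined by a monochromatic edge. In each odd cycle, one of the two edges to $T$ is monochromatic. Hence $F_t$ is an odd minor.

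(b) Suppose such a chain exists. Route a path $P$ through it, and extend $S$ into the odd members and $T$ into the even members. We obtain disjoint trees $S,T$ and a path $P$ with distinct vertices $v_1,\dots,v_\ell$ in this order, whose ends are $v_1$ and $v_\ell$. An edge $e_i$ joins $v_i$ to $S$ for odd $i$ and to $T$ for even $i$. Take $S$ and $T$ minimal and colour them properly.

Let $R_i$ be the $S$–$T$ path formed by $e_i$, $P[v_i,v_{i+1}]$ and $e_{i+1}$. The *type* of an $S$–$T$ path records whether it violates the colouring. Two internally disjoint such paths of different types form an odd cycle with $S\cup T$.

Suppose first that some $R_i$ and $R_{i+1}$ have different types. A subpath of $P$ avoiding both contains $4t$ of the vertices $v_k$. It therefore contains the interiors of $2t$ internally disjoint paths $R_k$, of which $t$ have the same type. Choose $R\in\{R_i,R_{i+1}\}$ of the other type. Dividing the subpath into $t$ intervals contradicts (a) for the tree $S\cup R\cup T$.

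So all $R_i$ have the same type. The union $D$ of $S$, $T$, $P$ and the $e_i$ is then bipartite. Colour it properly, and take a violating path $Q$ from Lemma 2.1.

If both ends of $Q$ lie in $S$, add $Q$ to $S$ and delete an edge of $S$ between its ends. This reverses the colours on one of the two parts of $S$. By minimality both parts meet some $e_i$, so we are back in the first case. The same holds for $T$.

Otherwise, extend $Q$ to an $S$–$T$ path $R$. An end on $P$ is led backwards to the nearest $v_i$ with odd $i$ and thence to $S$, or forwards to the nearest $v_i$ with even $i$ and thence to $T$. If both ends are on $P$, the earlier one is led to $S$. Now $R$ is violating, whereas no $R_k$ is. Also $R$ meets $P$ in at most two subpaths, which contain at most four of the $v_k$ in total. A subpath of $P$ avoiding $R$ thus contains $4t$ of the $v_k$, and (a) is contradicted as before. □

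For a minor-closed class $\mathcal K$, let $\mathcal K^+$ consist of the graphs which fall into $\mathcal K$ on deleting at most one vertex. Let $\mathcal K^*$ consist of the graphs having a tree decomposition in which adjacent bags share at most two vertices and all torsos are in $\mathcal K$. (The torso of a bag is the subgraph it induces, with every shared pair made adjacent.) Both classes are again minor-closed.

Let $\mathcal T_0$ contain only the null graph, and put $\mathcal T_{k+1}=(\mathcal T_k^+)^*$. The members of $\mathcal T_k$ are the graphs of *3-treedepth* at most $k$ in [14]. We use the following case of the main theorem of that paper.

THEOREM 3.2 (Rambaud [14]). *For every $\ell$ there is a $k$ such that every graph without the $3\times\ell$ grid as a minor belongs to $\mathcal T_k$.*

The three rows of such a grid would contradict Lemma 3.1(b). Hence $G\in\mathcal T_k$ for some $k=k(t)$. In particular, the treewidth of $G$ is less than $k$.

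### 3.2. Frames

A set $W\subseteq Y$ is a *frame of level $r$* of a region $Y$ if every component of $Y\setminus W$, called a *flap*, has depth at most $r$ and at most two neighbours in $W$. Its *torso* $H$ is obtained from $G[W]$ by joining any two vertices adjacent to a common flap. Thus $H$ is connected or null, and $G[Y]$ contains a subdivision of $H$.

For $U\subseteq W$, let $\widehat U$ be the union of $U$ and the flaps adjacent to it. For $Z\subseteq W$, each component of $Y\setminus Z$ is a flap, or is $\widehat U$ for a component $U$ of $H-Z$. In the latter case $U$ is a frame of $\widehat U$ of level $r$, with torso $H[U]$.

A minor-closed class $\mathcal K$ is *good* if every region with at most $K$ neighbours, having a frame of level $r$ with torso in $\mathcal K$, has depth at most $r+O(1)$. Here and in the rest of the section, "$O(1)$" and "bounded" refer to constants depending only on $t$, $K$ and $\mathcal K$.

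A set $X\subseteq Y$ is *calm* if it has no neighbour in $\partial Y$, or has exactly one, $s$, and no odd cycle of $G[X\cup\{s\}]$ passes through $s$. Subsets of calm sets are calm. A set which is not calm is adjacent to two vertices of $\partial Y$ or closes an odd cycle with one of them. Lemma 3.1 and the pigeonhole principle therefore give:

(3.1) *If $|\partial Y|\leqslant K$, a chain in $Y$ has only boundedly many members which are not calm.*

LEMMA 3.3. *The class of disjoint unions of paths is good.*

*Proof.* Let the torso be the path $w_1w_2\cdots$. Let $X_i$ consist of $w_i$ and the flaps whose first neighbour on the path is $w_i$. Scanning from the left, cut off minimal runs of the $X_i$ whose unions are not calm. By (3.1) there are boundedly many runs. Remove the last $w_i$ of each.

Apart from flaps, every remaining component is $\widehat U$ for an interval $U=\{w_i,\dots,w_j\}$ with $X_i\cup\dots\cup X_j$ calm. In it take $Z=\{w_i,w_j\}$. The component containing $w_{i+1},\dots,w_{j-1}$, if there is one, is quiet. All other components are flaps. □

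The next lemma treats one block of a torso. The extra vertex $y$ will be needed when blocks are put together.

LEMMA 3.4. *Let $\mathcal K$ be good. Let $Y$ have a frame of level $r$ whose torso $B\in\mathcal K^*$ is 2-connected or a single edge. Let $a,y\in V(B)$, possibly equal, satisfy $|\partial(Y\setminus\{a,y\})|\leqslant K$. Then every component of $Y\setminus\{a,y\}$ has depth at most $r+O(1)$.*

*Proof.* Let $b$ be a neighbour of $a$ in $B$. If $B$ is an edge, removing $b$ leaves only flaps. So let $B$ be 2-connected, and let $\tilde B$ be the block of $G[Y]$ containing $V(B)$. Put $C=\partial(Y\setminus\{a,y\})\setminus\{a,y\}$.

A *side* is a connected vertex set of $B-\{a,b\}$ with exactly two neighbours in $B$, its *poles*. The components of $B-\{a,b\}$ are sides. Since removing $b$ costs one unit of depth, it suffices to bound the depth of the components of $\widehat U\setminus\{y\}$ for each side $U$.

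1° *Children.* A *crossing* of $U$ is a path of $B$ between its poles whose interior is a nonempty subset of $U$. Let $W_1$ be the set of vertices of $U$ lying on all crossings. They occur in a fixed order between the poles. Each component $Q$ of $U\setminus W_1$ in $B$ is a side whose poles are consecutive in this order.

Let $B_Q$ be the subgraph of $B$ induced by $Q$ and its poles, with the poles made adjacent. Two disjoint paths from $\{a,b\}$ to the poles, together with $ab$, show that $B_Q$ is a minor of $B$. Hence $B_Q\in\mathcal K^*$. By the Helly property of subtrees, a bag of the corresponding decomposition contains both poles and meets $Q$. Let $W_Q$ be its intersection with $Q$.

Let $W(U)$ be the union of $W_1$ and all $W_Q$. The components of $U\setminus W(U)$ in $B$ are sides, which we call the *children* of $U$. Each child has a pole in some $W_Q$, hence in $U\setminus W_1$. A crossing which meets the child contains both its poles. Therefore *each child is avoided by some crossing of $U$.* Furthermore:

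(3.2) *If a region $X\subseteq\widehat U$ has boundedly many neighbours, and all components of $X\setminus W(U)$ have depth at most $r'$, then $X$ has depth at most $r'+O(1)$.*

Indeed, a component of $X\setminus W_1$ meets at most one $W_Q$. The intersection is a frame of level $r'$, and its torso is a subgraph of the torso of the bag, so it belongs to $\mathcal K$. Hence $X\cap W_1$ is a frame of $X$ of level $r'+O(1)$. Its torso is a path, and Lemma 3.3 applies.

2° *Rank.* If $U'$ is a proper descendant of $U$ or is empty, the *gap* $\Gamma(U,U')$ consists of $\widehat U\setminus\widehat{U'}$ and the poles of $U$. The gap is *busy* if $\widehat U\setminus\widehat{U'}$ contains $y$ or has a neighbour in $C$, or if the gap contains an odd cycle of $\tilde B$. Enlarging a gap keeps it busy.

The *rank* of $U$ is the largest number of gaps in a descending sequence from $U$ to $\emptyset$ whose gaps are all busy. It is $0$ if there is no such sequence. We claim that ranks are bounded.

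Let $U_0\supset\dots\supset U_k$ be descending sides with busy gaps $\Gamma_i=\Gamma(U_i,U_{i+1})$. Take disjoint paths $A,A'$ in $\tilde B$, the *rails*, from the poles of $U_0$ to those of $U_k$. Each rail contains exactly one pole of each $U_i$, and so it traverses the gaps in order. A *rung* is a path between the rails with no inner vertex on them. By 1°, each $\Gamma_i$ contains a rung.

At most one gap is busy because of $y$. If $k$ is large, one of the following two cases occurs.

*Case 1: many sets $\widehat{U_i}\setminus\widehat{U_{i+1}}$ are adjacent to the same $s\in C$.* Since $\widehat{U_i}$ is connected, a path leads from $s$ through this set to a first rail vertex $x_i\in\widehat{U_i}\setminus\widehat{U_{i+1}}$. We may assume that $x_i\in A$ for many indices $i_1<i_2<\cdots$. Cut $A$ just before $x_{i_1},x_{i_3},\dots$. To the part starting at $x_{i_{2j-1}}$, add the interior of its path from $s$ and the interior of a rung in $\Gamma_{i_{2j}}$. We obtain a long chain adjacent to $\{s\}$ and to $A'$, contrary to Lemma 3.1(b).

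*Case 2: many gaps contain odd cycles of $\tilde B$.* Select many such indices $i\in[1,k-2]$, at least four apart. For each, take rungs $R$ in $\Gamma_{i-1}$ and $R'$ in $\Gamma_{i+1}$. Colour the rails properly so that $R$ is not violating.

If $R'$ is not violating either, apply Lemma 2.1 in $\tilde B$ to the rails and the odd cycle. The resulting path lies in $\Gamma_i$, because this gap can be left only through poles, which are on the rails. If the path is a rung, use it as $R'$. Otherwise reroute a rail along it. In every case $R$, $R'$ and the rails now contain an odd cycle within $\Gamma_{i-1}\cup\Gamma_i\cup\Gamma_{i+1}$. The changes for different $i$ do not interfere.

Consecutive triples of gaps are separated by a further gap. Its two pairs of poles differ, so some rail has an edge in it. We may assume that this rail is $A$ at least half of the time. Cut $A$ at these edges and add the interiors of the rungs to the parts. The resulting long chain contradicts Lemma 3.1(a) for the tree $A'$. The claim is proved.

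3° *Induction on the rank.* If $U$ has rank $0$, then $\widehat U$ avoids $y$ and its only neighbours are the poles. Paths between the poles lie in $\tilde B$, and those in the gap have equal parity. So $\widehat U$ is a link.

Let $U$ have rank $k\geqslant1$, and let $r'\geqslant r$ be a bound valid for smaller ranks. If a proper descendant $U'$ also has rank $k$, then $\Gamma(U,U')$ is not busy. Hence no descendant disjoint from $U'$ has positive rank. The sides of rank $k$ below $U$ thus form a sequence $U=U_0,U_1,\dots,U_l$, each a child of its predecessor.

By (3.2), the components of $\widehat{U_l}\setminus\{y\}$ have depth at most $r'+O(1)$. If $l=0$ we are done. Otherwise let $Z$ consist of the poles of $U_1$ and $U_l$ which lie in $U$. Note that $y\notin\widehat U\setminus\widehat{U_l}$. The components of $\widehat U\setminus(Z\cup\{y\})$ are of three kinds.

Those inside $\widehat{U_l}$ have just been treated. Those outside $\widehat{U_1}$ have depth at most $r'+O(1)$ by (3.2), because the other children of $U$ have smaller rank.

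Let $M$ be the union of the remaining ones. It has no neighbour in $C$. Any neighbour $s$ outside $\widehat U$ is a common pole of $U$ and $U_1$, and there is at most one such pole. Every edge from $s$ to $\widehat U$ lies on a path between the poles of $U$, hence in $\tilde B$. An odd cycle of $G[\overline M]$ through $s$ would therefore make $\Gamma(U,U_l)$ busy. So the part of $M$ in each component of $\widehat U\setminus\{y\}$ is quiet there.

Since $|Z|\leqslant4$, these components have depth at most $r'+O(1)$. As ranks are bounded, the lemma follows. □

LEMMA 3.5. *If $\mathcal K$ is good, so is $\mathcal K^*$.*

*Proof.* Let $|\partial Y|\leqslant K$, and let $W\ne\emptyset$ be a frame of level $r$ with torso $H\in\mathcal K^*$. Fix $a_0\in W$. A *branch* with *root* $a\in W$ is a component $U$ of $H-a$ not containing $a_0$. It suffices to bound the depth of $\widehat U$ for all branches.

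Exactly one block $B$ of $H$ contains $a$ and meets $U$. The components of $U\setminus V(B)$ in $H$ are branches with roots in $B-a$, the *children* of $U$. For $y\in V(B)$, delete from $\widehat U\cup\{a\}$ the sets $\widehat Q$ of the children $Q$ rooted at $y$. Applying Lemma 3.4 to the remainder, with frame $V(B)$, gives:

(3.3) *Suppose $\widehat Q$ has depth at most $r'$, where $r'\geqslant r$, for every child $Q$ not rooted at $y$. Then the components of $\widehat U\setminus\{y\}$, other than those of children rooted at $y$, have depth at most $r'+O(1)$.*

For $y=a$ this bounds the depth of $\widehat U$ itself.

Define gaps by $\Gamma(U,U')=(\widehat U\cup\{a\})\setminus\widehat{U'}$. Define rank as before, with "not calm" in place of "busy". These gaps are connected, and consecutive gaps of a descending sequence share just a root. Take every second gap and extend it by a path through the next one. This gives a chain, so ranks are bounded by (3.1).

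Let $U$ have rank $0$, so that $\widehat U\cup\{a\}$ is calm. If $Q$ is a child and $\widehat Q$ has no neighbour in $\partial Y$, then $\widehat Q$ is a link. If at least two of the sets $\widehat Q$ have the neighbour $s\in\partial Y$, these are links too. Indeed, a fixed path through another such set completes every path from the root of $Q$ to $s$ in $G[\overline{\widehat Q}]$ to a cycle, which must be even.

So at most one child $Q$ fails to give a link. If none fails, use (3.3) with $y=a$. Otherwise let $y$ be the root of $Q$, take $Z=\{y\}$ and the quiet set $M=\widehat Q$, and use (3.3).

Let $U$ have rank $k\geqslant1$, and let $r'\geqslant r$ be valid for smaller ranks. Let $U'\subseteq U$ be a lowest branch of rank $k$. By (3.3), $\widehat{U'}$ has depth at most $r'+O(1)$, so we may assume $U'\ne U$. Then $\Gamma(U,U')$ is calm. Let $Q$ be the child of $U$ containing $U'$, and let $y$ and $a'$ be the roots of $Q$ and $U'$. The other children have rank $0$.

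Take $Z=\{y,a'\}$. The set $M=\widehat Q\setminus(\widehat{U'}\cup Z)$ is quiet, because its neighbours in $Y$ lie in $Z$ and $M\cup Z$ is calm. All other components of $\widehat U\setminus Z$ have depth at most $r'+O(1)$, by (3.3) and the bounds already obtained. □

THEOREM 3.6. *For all $t,K$ there is a constant $c$ with the following property. If $G$ is 2-connected, nonbipartite and has no odd minor $F_t$, then $\nu(Y)\leqslant n^c$ for every region $Y$ with $|\partial Y|\leqslant K$.*

*Proof.* The class $\mathcal T_0$ is good, since a region with an empty frame is its own flap. If $\mathcal K$ is good, so is $\mathcal K^+$: remove the extra vertex. By Lemma 3.5 every $\mathcal T_k$ is good.

A region $Y$ is its own frame of level $0$, with torso $G[Y]\in\mathcal T_{k(t)}$. Hence its depth is bounded in terms of $t$ and $|\partial Y|$. Induction on the depth, using Lemma 2.5, proves the theorem for regions which are not links. For a link, apply Lemma 2.5 once more, with $|Z|=1$ and $M=\emptyset$. □

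## 4. Solution Method for (P)

Let $G$ now be any competition graph without an odd minor $F_t$. We may assume that it is connected. Root its block tree at a factory $a_0$. Each warehouse with at least two suppliers belongs to exactly one block. With every piece computed below we store an assignment realizing it.

ALGORITHM A.

*Step 1.* Process the block tree from the leaves. When all blocks hanging from factory $i$ have been treated, add their value functions and the terms $d_j(c_{ij}+q)$ with $S_j=\{i\}$. Let $\alpha_l+\beta_lq$ be the pieces of this sum, and put

$$\tilde f_i(z)=\min_l\{\alpha_l+f_i(z+\beta_l)\}.\tag{4.1}$$

*Step 2.* To treat a block $B$ hanging from $a$, consider the instance formed by its warehouses and the concave costs $\tilde f_i$, $i\neq a$. Compute the pieces of its value function $h_{V(B)\setminus\{a\}}$ as follows.

1° If $B$ is bipartite, evaluate the function by submodular minimization [13], and find its pieces by the method of Eisner and Severance [7].

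2° Otherwise, find an optimal tree decomposition of $B$ [3], rooted at a bag containing $a$. Order the vertices by the distance of their highest bags from the root, with $a$ first. Apply 3° to $Y=V(B)\setminus\{a\}$.

3° Let $v$ be the first vertex of $Y$. Recursively compute the pieces of $h_Q$ for the components $Q$ of $Y\setminus\{v\}$. In the space of prices on $\partial Y\cup\{v\}$, construct the arrangement [6] of all hyperplanes on which two pieces of some $h_Q$ agree, or two pieces of some $\varphi_j$ with $v\in S_j\subseteq\partial Y\cup\{v\}$ agree. Each full-dimensional cell determines an assignment of $J(Y)$. Evaluate $\tilde f_v$ to express its cost as an affine function of the prices on $\partial Y$. Retain the pieces of the minimum of these functions.

*Step 3.* Return the assignment attaining $\tilde f_{a_0}(0)$. □

THEOREM 4.1. *For each fixed $t$, if $F_t$ is not an odd minor of $G$, then Algorithm A solves (P) with polynomially many arithmetic operations and evaluations of the $f_i$.*

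*Proof.* Consider 3°. Fix the prices $q$ on $\partial Y$ and an optimal assignment of $J(Y)$. Let $p_v$ attain the minimum in (2.2) for $\tilde f_v$ at its output. A cell whose closure contains $(q,p_v)$ gives an assignment which is optimal when $v$ charges $p_v$. By (2.2) its true cost is no larger. So 3° computes $h_Y$.

The same argument shows that (4.1) is the least cost of factory $i$ and everything below it, when $z$ further units are required of $i$. Hence the algorithm is correct.

In a bipartite block each warehouse has one supplier in each colour class. Describe an assignment by the set of warehouses served from the first class. A concave function of a nonnegative weighted sum over a set, or over its complement, is submodular. Hence so is the total cost. By Lemma 2.4 there are at most $n$ pieces, and 1° needs $O(n)$ minimizations. The two extreme pieces are found by giving $a$ all or none of its warehouses.

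In a nonbipartite block the treewidth is less than $k(t)$. Every neighbour of a region $Y$ in 3° precedes $v$, and therefore lies in the highest bag of $v$. Thus $|\partial Y|<k(t)$, and Theorem 3.6 bounds every retained list by a fixed polynomial in $n$. Each execution of 3°, including the selection of pieces, then involves only polynomially many hyperplanes in fixed dimension. There are at most $n$ executions.

Finally, (4.1) has polynomially many terms, and each needs one evaluation of the original $f_i$. □

## 5. Lower Bound for Fans

We first build a chain of variables whose optimal state encodes all digits of a parameter. As in [4, 8, 12], each further digit costs a constant factor in length.

Fix $\kappa\geqslant1$, and let $N=2^\kappa$ and $L=N^2$. For $\lambda\in\{0,\dots,N^\kappa-1\}$ put

$$\varepsilon_k=N^{\kappa-k},\qquad\alpha_k(\lambda)=\varepsilon_k\lfloor\lambda/\varepsilon_k\rfloor .$$

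The *increments* of $x=(x_0,x_1,\dots)$ are $r_i=x_i-x_{i-1}$. A function $E(x,\lambda)$ is *admissible* if it is a sum of functions of single $x_i$, multiples of the products $x_{i-1}x_i$, and $\lambda$ times a linear form in the increments.

LEMMA 5.1. *For $k=0,\dots,\kappa$ there are an admissible function $E_k$ of $x\in\{0,\dots,L\}^{2^k}$, a linear form $A_k$, and vectors $r^k(\lambda)$ with entries in $\{0,\dots,N-1\}$, such that for each of the above $\lambda$:*

*(i) the minimizers of $E_k(\cdot,\lambda)$ are exactly the vectors with increments $r^k(\lambda)$;*

*(ii) $A_k(r^k(\lambda))=\alpha_k(\lambda)$.*

*Proof.* Take $E_0=0$ and $A_0=0$. For $k\geqslant1$, split $x$ into halves $x',x''$, and let $r$ be the increment between them. If $A_{k-1}=\sum\gamma_ir_i$, define $\Phi=\sum\gamma_ix_{i-1}r_i$ on each half. This equals $x_0A_{k-1}$ plus a function of the increments. Put

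$$E_k=\mu\big(E_{k-1}(x',\lambda)+E_{k-1}(x'',\lambda)\big)+\Phi(x'')-\Phi(x')+\varepsilon_k\frac{r(r+1)}2-\Big(\lambda+\frac12\Big)r .$$

This function is admissible. Suppose both halves have increments $r^{k-1}(\lambda)$. Then $\Phi(x'')-\Phi(x')=(x_0''-x_0')\alpha_{k-1}(\lambda)$. Up to a term depending only on $\lambda$, the value of $E_k$ is therefore

$$\psi(r)=\varepsilon_k\frac{r(r+1)}2-\Big(\lambda-\alpha_{k-1}(\lambda)+\frac12\Big)r .$$

Since $\psi(r)-\psi(r-1)=\varepsilon_kr-\lambda+\alpha_{k-1}(\lambda)-\frac12$, the unique integer minimizer is the digit $\lfloor(\lambda-\alpha_{k-1}(\lambda))/\varepsilon_k\rfloor$. This defines $r^k(\lambda)$. Its entries sum to less than $L$, so it is attainable.

For large $\mu$, every $x$ with a wrong half has a larger value, which proves (i). For (ii), let $A_k$ be $\varepsilon_kr$ plus $A_{k-1}$ of the second half. □

All values are half-integral, and $\mu=O(N^{\kappa+5})$ suffices. Hence the coefficients have $O(\kappa^3)$ bits.

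Consider $e(\lambda)=\min_xE_\kappa(x,\lambda)$ for real $\lambda$. By (i), it is affine near each of our $N^\kappa$ integers. By (ii), different integers have no common minimizer. These $N^\kappa$ pieces are therefore distinct.

THEOREM 5.2. *For infinitely many $n$, every deterministic algorithm solving (P) on subgraphs of fans needs $n^{\Omega(\log n)}$ evaluations in the worst case. This holds even if all data except the production cost of the hub are given explicitly, by numbers of $O(\log^3n)$ bits.*

*Proof.* We first realize $E_\kappa$ by a network. Take a hub $0$ and a path $Y$ of $2N$ factories with price set $\{0,\dots,L\}$. Let $p_0=(\lambda+\frac12)/N^\kappa$ range over $[0,1]$.

Represent each $x_i$ by two consecutive factories $u,u'$ with prices $x_i$ and $L-x_i$. This relation is enforced by a large multiple of $(p_u+p_{u'}-L)^2$. Going from left to right, order each pair so that the term in $x_{i-1}x_i$ becomes a nonnegative multiple of the product of two adjacent prices, up to functions of single prices. Express the term in $\lambda x_i$ through whichever of $u,u'$ makes its coefficient nonnegative.

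Up to a linear function of $p_0$, the objective is now a sum of functions of single prices in $Y$ and of terms $wp_up_v$, with $w>0$, on edges of $F_{2N}$.

For such a term on the path, introduce warehouses $\tau=-L,\dots,L$ of demand $w$, with unit costs $L$ from $u$ and $L+\tau$ from $v$. For integers $|\xi|\leqslant L$, the sum $\sum_\tau\min\{\xi,\tau\}$ equals $-\xi^2/2$ plus an affine function. So these warehouses contribute $wp_up_v$ plus functions of single prices.

For a term $wp_0p_u$, introduce warehouses $\tau=0,\dots,L-1$ of demand $w$, with unit costs $0$ from $u$ and $\tau$ from the hub. They contribute $w\sum_\tau\min\{p_u,p_0+\tau\}$, which is $wp_0p_u$ plus a function of $p_u$.

Choose $g_u$ to correct the functions of single prices, and define $f_u$ by (2.2). It is concave and nondecreasing. The network has $n=O(N^3)$. By (2.3), $h_Y$ has at least $N^\kappa=2^{\kappa^2}=n^{\Omega(\log n)}$ pieces on $[0,1]$.

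Now give the hub the concave nondecreasing cost

$$f_0(z)=\min\{qz-h_Y(q)\mid0\leqslant q\leqslant1\}.$$

Every feasible solution has total cost at least $0$. For each of the above pieces, with slope $\beta$, its assignment has $z_0=\beta$ and total cost $0$. Moreover $f_0$ has a kink at $\beta$.

Choose disjoint short intervals around these slopes. Let $f_0^\beta$ be obtained from $f_0$ by passing to its chord on the interval around $\beta$. This function is still concave and nondecreasing. Under it the optimal value is negative, so every optimal solution has $z_0$ in that interval.

Run an algorithm making fewer than $N^\kappa-1$ evaluations with the cost $f_0$. It misses two of the intervals. It therefore returns the same solution for the two corresponding functions $f_0^\beta$, and is wrong for one of them. □

## 6. The Dichotomy and Its Application to Networks with a Head Factory

A class closed under odd minors is closed under subgraphs. If it misses $F_t$, then none of its members has $F_t$ as an odd minor. Theorems 4.1 and 5.2 thus give our main result.

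THEOREM 6.1. *Let $\mathcal G$ be a class of graphs closed under odd minors. Consider (P) with oracle costs and competition graph in $\mathcal G$. If some fan is not in $\mathcal G$, the problem is solvable in strongly polynomial time. Otherwise every deterministic algorithm needs $n^{\Omega(\log n)}$ evaluations for infinitely many $n$.*

The tractable side includes nonbipartite blocks with arbitrarily long fans as ordinary minors. For example, let $G$ be series-parallel, and suppose $G-e$ is bipartite for one edge $e$. In an odd minor $F_4$, the three cycles representing the triangles would all contain $e$. So $e$ would split the tree of the hub into two parts, met alternately by the four spokes. This would give a $K_4$ minor, which is impossible. Hence Theorem 4.1 applies with $t=4$.

### 6.1. Overlapping Territories

Suppose that an uncapacitated head factory can supply every warehouse, as in (P2) of [11], but that the territories of the branches may overlap. Call the competition graph of the branches the *overlap graph*. In this setting closure under subgraphs is enough for a complete answer.

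COROLLARY 6.2. *Let $\mathcal R$ be a class of overlap graphs closed under subgraphs. If some path is not in $\mathcal R$, the problem with an uncapacitated head factory and oracle costs is solvable in strongly polynomial time. Otherwise the lower bound of Theorem 5.2 holds.*

*Proof.* If the overlap graph has no path on $k$ vertices, then $G$ has no path on $2k$ vertices. So $F_{2k-1}$ is not a minor of $G$, and Theorem 4.1 applies.

If $\mathcal R$ contains all paths, use the instances of Theorem 5.2 and give the hub its missing routes at prohibitive cost. This leaves $h_Y$ unchanged on $[0,1]$. □

In particular, the total demand can be removed from the running time for (P2), where the overlap graph has no edges.

REMARK. The degree of the polynomial in Theorem 4.1 depends on $t$, and we have not tried to make it small. The lower bound concerns oracle costs and says nothing about any particular explicit cost function. Capacities are not covered: problem (P1) of [11], which has a capacity at the head factory, already contains the knapsack problem when every territory consists of one warehouse.

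## References

1. Ahmed, S., Q. He, S. Li, and G.L. Nemhauser, 'On the computational complexity of minimum-concave-cost flow in a two-dimensional grid', *SIAM Journal on Optimization* **26** (2016), 2059–2079.
2. Allman, M., V. Lo, and S.T. McCormick, 'Complexity of source-sink monotone 2-parameter min cut', *Operations Research Letters* **50** (2022), 84–90.
3. Bodlaender, H.L., 'A linear-time algorithm for finding tree-decompositions of small treewidth', *SIAM Journal on Computing* **25** (1996), 1305–1317.
4. Carstensen, P.J., *The Complexity of Some Problems in Parametric Linear and Combinatorial Programming*, Ph.D. thesis, University of Michigan (1983).
5. Del Pia, A. and A. Khajavirad, 'Treewidth and the complexity of box-constrained quadratic programs', arXiv:2609.35595 (2026).
6. Edelsbrunner, H., J. O'Rourke, and R. Seidel, 'Constructing arrangements of lines and hyperplanes with applications', *SIAM Journal on Computing* **15** (1986), 341–363.
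7. Eisner, M.J. and D.G. Severance, 'Mathematical techniques for efficient record segmentation in large shared databases', *Journal of the ACM* **23** (1976), 619–635.
8. Gajjar, K. and J. Radhakrishnan, 'Parametric shortest paths in planar graphs', arXiv:1811.05115 (2019).
9. Gollin, J.P. and S. Wiederrecht, 'Structure and algorithms for graphs excluding grids with small parity breaks as odd-minors', arXiv:2304.04504 (2024).
10. Granot, F. and A.F. Veinott, Jr., 'Substitutes, complements and ripples in network flows', *Mathematics of Operations Research* **10** (1985), 471–497.
11. Kuno, T. and T. Utsunomiya, 'A decomposition algorithm for solving certain classes of production-transportation problems with concave production cost', *Journal of Global Optimization* **8** (1996), 67–80.
12. Mulmuley, K. and P. Shah, 'A lower bound for the shortest path problem', *Journal of Computer and System Sciences* **63** (2001), 253–267.
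13. Orlin, J.B., 'A faster strongly polynomial time algorithm for submodular function minimization', *Mathematical Programming* **118** (2009), 237–251.
14. Rambaud, C., 'Excluding a rectangular grid', arXiv:2501.11617 (2025).
15. Topkis, D.M., 'Minimizing a submodular function on a lattice', *Operations Research* **26** (1978), 305–321.
16. Tuy, H., N.D. Dan, and S. Ghannadan, 'Strongly polynomial time algorithms for certain concave minimization problems on networks', *Operations Research Letters* **14** (1993), 99–109.
17. Tuy, H., S. Ghannadan, A. Migdalas, and P. Värbrand, 'A strongly polynomial algorithm for a concave production-transportation problem with a fixed number of nonlinear variables', *Mathematical Programming* **72** (1996), 229–258.
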